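# Double Asymptotics for Markov Chain Estimates of a Conditional Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** A posterior mean based on $n$ observations is usually reported as an average of $m$ Markov chain draws. We study this average as $m$ and $n$ diverge together, for a random-walk Metropolis chain with steps of order $n^{-1/2}$, started within $O_P(n^{-1/2})$ of the true parameter. The parameter space is compact. The normalised log-likelihood has a continuous uniform limit and a local quadratic expansion, but it need not be smooth or unimodal, and no mixing rate is assumed. We show that the Monte Carlo error, multiplied by $\sqrt{mn}$, has a normal limit whenever $\limsup n^{-1}\log m<\alpha$. The constant $\alpha>0$ is set by the secondary modes whose barrier is at least twice their height. It is infinite when there are none, as happens for all Student $t$ proposals. Under a non-degeneracy condition the threshold is exact, and for all but finitely many exponential growth rates above it we find the order and limiting behaviour of the error. The usual standardisation by the long-run variance is valid for every $m\to\infty$ when $\alpha=\infty$. Otherwise it can fail for every subexponential $m$.

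**Keywords:** conditional mean estimation, double asymptotics, metastability, Metropolis algorithm

**JEL Classification:** C11, C13, C15

## 1 Introduction

A posterior mean can rarely be computed exactly. Let $T_n$ be a statistic of a sample of size $n$, possibly the sample itself, and let $f_n(\theta|T_n)$ be the conditional density of a $d$-dimensional parameter. In practice one runs a Markov chain $\{\theta_{jn}\}$ with this invariant density and reports

$$\hat\theta_{mn}=\frac1m\sum_{j=1}^m\theta_{jn}\qquad\text{in place of}\qquad\bar\theta_n=\mathbb E[\theta|T_n].\tag{1.1}$$

Cheng, Gao and Phillips (2016), henceforth CGP, study (1.1) as $m$ and $n$ both diverge. Let $\sigma_n^2$ be the long-run variance of the chain. Their Theorem 2 states that

$$\sqrt m\,\sigma_n^{-1}(\hat\theta_{mn}-\bar\theta_n)\to_D N(0,I_d),\tag{1.2}$$

that $\hat\theta_{mn}$ is asymptotically equivalent to the maximum likelihood estimator, and that the difference between the two has a limit of order $n^{-1}$. They assume a smooth likelihood, a stationary geometrically ergodic chain, and a growth condition that amounts to $n\sigma_n^2/m\to0$. Their argument for (1.2) invokes a central limit theorem for a fixed chain, although the chain changes with $n$. This leaves a question open. For which pairs $(m,n)$ is the Monte Carlo error approximately normal, and with what variance?

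The exact mean $\bar\theta_n$ is well understood. Johnson (1970) expanded it, and Chernozhukov and Hong (2003) treated non-smooth criteria. Frazier et al. (2018) and Li and Fearnhead (2018) treated summary statistics. The latter paper also analyses the importance sampling variance obtained by letting $m\to\infty$ first.

Several papers let the chain depend on $n$. Belloni and Chernozhukov (2009) bounded the running time of random walks on a posterior restricted to a shrinking neighbourhood. Kamatani (2014) proved a law of large numbers valid for every $m\to\infty$. Schmon and Gagnon (2022) showed that the rescaled Metropolis chain converges weakly to a chain with a Gaussian target. Andrieu et al. (2024) bounded the spectral gap for smooth, strongly log-concave targets, and Tang and Yang (2024) bounded mixing times of the Metropolis-adjusted Langevin algorithm for posteriors. We know of no joint central limit theorem that allows the spectral gap to be exponentially small, and of no result giving the range of $(m,n)$ in which such a theorem holds.

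We make three contributions, under the assumptions of Section 3.

(i) For random-walk Metropolis we prove a joint central limit theorem with an identified variance. It holds for all $m\to\infty$ below an exponential threshold, which is often infinite. It requires no differentiability, log-concavity, stationarity or ergodicity assumption.

(ii) Under a non-degeneracy condition we show that the threshold is exact, and we describe the error beyond it.

(iii) Apart from degenerate and boundary cases, we determine when the standardisation in (1.2) is valid. An analytic, identified model shows that it can fail. We also give a version of (1.2) for a class of other reversible samplers.

We borrow barrier heights from the theory of simulated annealing (Holley and Stroock, 1988), path bounds from Diaconis and Stroock (1991), and martingale approximation from Kipnis and Varadhan (1986). The closest precedent for our exponential rates is Dupuis and Wu (2022), who study the logarithmic asymptotics of moments of time averages of small-noise diffusions. The benefit of long jumps for multimodal targets was shown by Guan and Krone (2007).

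Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Conditional mean estimation

Let $l_n(\theta)$ be a measurable log-likelihood that depends on the data through $T_n$. It may be the log-likelihood of the sample, that of $T_n$, or a working approximation. The observations may be dependent. Given a prior density $\pi$ on $\Theta$, put

$$f_n(\theta|T_n)=\frac{e^{l_n(\theta)}\pi(\theta)}{\int_\Theta e^{l_n(t)}\pi(t)\,dt},$$

and write $\Pi_n$ for this distribution. The true value is $\theta_0$, and $\hat\theta_n$ is any estimator with $l_n(\hat\theta_n)\ge\sup_\Theta l_n-o_P(1)$.

The draws come from the random-walk Metropolis algorithm, which is also the sampler CGP use in their examples. From $\theta_{jn}$ it proposes $\theta'=\theta_{jn}+n^{-1/2}Z$, where $Z$ has density $q$. The proposal is accepted with probability $\min\{1,f_n(\theta'|T_n)/f_n(\theta_{jn}|T_n)\}$, and proposals outside $\Theta$ are rejected. The matrix $\sigma_n^2$ is the limit of $m\operatorname{Var}(\hat\theta_{mn}|T_n)$ as $m\to\infty$, for the stationary chain with $n$ fixed.

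## 3 Asymptotic properties

Throughout, $d$ is fixed and $m=m_n\to\infty$ is deterministic. We write $\Rightarrow$ when the conditional law given the data and the initial value converges weakly, in probability. Such a limit is independent of the sampling error.

**Assumption 1.** $\Theta$ is the closure of a bounded open subset of $\mathbb R^d$, $\theta_0$ is an interior point, and $\pi$ is continuous and positive on $\Theta$.

**Assumption 2.** (i) There is a continuous non-random function $K$, positive except at $\theta_0$, such that
$$\sup_\Theta\big|n^{-1}\{l_n(\theta_0)-l_n(\theta)\}-K(\theta)\big|\to_P0.$$

(ii) With $h=\sqrt n(\theta-\theta_0)$,
$$l_n(\theta)-l_n(\theta_0)=h^\top\Delta_n-\tfrac12h^\top Jh+R_n(\theta),$$
where $J$ is positive definite and $\Delta_n\to_DN(0,\Omega)$. The quantity $\omega_n(\delta)=\sup_{\|\theta-\theta_0\|\le\delta}|R_n(\theta)|/(1+\|h\|^2)$ satisfies $\lim_{\delta\to0}\limsup_nP(\omega_n(\delta)>\epsilon)=0$ for every $\epsilon>0$.

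**Assumption 3.** The density $q$ is symmetric, bounded, continuous and positive. For some positive semi-definite $\Lambda$, $\log q(z)=-\frac12z^\top\Lambda z+o(\|z\|^2)$ as $\|z\|\to\infty$.

**Assumption 4.** $\sqrt n(\theta_{1n}-\theta_0)=O_P(1)$.

Assumption 2 is of the kind used by Chernozhukov and Hong (2003), and it allows $l_n$ to be discontinuous. In a correctly specified likelihood model $K$ is the Kullback–Leibler rate and $\Omega=J$. In Assumption 3, a $N(0,\Sigma)$ proposal has $\Lambda=\Sigma^{-1}$, while Student and Laplace proposals have $\Lambda=0$.

Assumption 4 covers a stationary start and a start at any root-$n$ consistent estimator. With a $t_\nu$ proposal it holds from an arbitrary start after a burn-in of larger order than $n^{(d+\nu)/2}$. The reason is that, by Lemma 1 below, the kernel dominates a multiple of $n^{-(d+\nu)/2}\Pi_n$.

Define
$$W(x,y)=\max\{K(x),K(y)\}+\tfrac12(x-y)^\top\Lambda(x-y),\qquad H(\theta)=\inf\max_{1\le i\le L}W(x_{i-1},x_i),$$
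where the infimum is over finite sequences $\theta=x_0,x_1,\dots,x_L=\theta_0$ in $\Theta$. We call $K(\theta)$ the *height* of $\theta$ and $H(\theta)$ its *barrier*. Informally, the posterior mass near $\theta$ is $e^{-nK(\theta)}$, and the chain needs about $e^{nH(\theta)}$ steps to get there. The threshold is

$$\alpha=\inf\{2K(\theta):\ \theta\ne\theta_0,\ H(\theta)\ge2K(\theta)\},\qquad\inf\emptyset=\infty.\tag{3.1}$$

We have $\alpha=\infty$ in each of the following cases.

- $K$ has no local minimiser other than $\theta_0$ (see Lemma 1).
- $\frac12(\theta-\theta_0)^\top\Lambda(\theta-\theta_0)<K(\theta)$ for all $\theta\neq\theta_0$, as a single jump shows. This includes $\Lambda=0$ and all sufficiently dispersed Gaussian proposals.

Let $V$ be the long-run covariance matrix of the stationary Metropolis chain with target $N(0,J^{-1})$ and increment density $q$. It depends only on $J$ and $q$.

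**Theorem 1.** *Under Assumptions 1–4, $\alpha>0$ and $V$ is finite and positive definite.*

*(i) If $\alpha=\infty$, or if $\limsup n^{-1}\log m<\alpha$, then*
$$\sqrt{mn}\,(\hat\theta_{mn}-\bar\theta_n)\Rightarrow N(0,V).\tag{3.2}$$

*(ii) For every $m\to\infty$ and every $0<\eta<\alpha/2$, we have $\hat\theta_{mn}-\bar\theta_n=O_P((mn)^{-1/2}+e^{-\eta n})$. Moreover,*
$$\sqrt n(\hat\theta_{mn}-\hat\theta_n)\to_P0,\qquad\sqrt n(\hat\theta_{mn}-\theta_0)\to_DN(0,J^{-1}\Omega J^{-1}).\tag{3.3}$$

*(iii) Suppose also that, near $\theta_0$, $\pi$ is $C^1$, $l_n$ is $C^3$, and $n^{-1}l_n^{(3)}$ converges uniformly in probability to a continuous non-random limit with value $\mathcal L$ at $\theta_0$. Let $\hat\theta_n$ maximise $l_n$. If $m/n\to\lambda\in(0,\infty]$, then*
$$n(\hat\theta_{mn}-\hat\theta_n)\Rightarrow N(b_0,V/\lambda),\qquad b_0=J^{-1}\Big\{\nabla\log\pi(\theta_0)+\tfrac12\sum_{j,k}(J^{-1})_{jk}\mathcal L_{\cdot jk}\Big\}.\tag{3.4}$$

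Part (i) is the main new assertion. It does not rest on a spectral gap. Whenever $H(\theta)>K(\theta)$ at some point, the gap is exponentially small in $n$, as one sees by testing with the indicator of $\{H\ge H(\theta)\}$ and using (A.3).

The statements (3.3) are close to Kamatani's local consistency, and the constant $b_0$ is classical. They show that CGP's growth condition can be dropped at first order, and that at second order the Monte Carlo error disappears when $m/n\to\infty$. The third-derivative term in $b_0$ is missing from CGP's equation (3.5). For an exponential sample with rate $\theta_0$ and a flat prior, $b_0=\theta_0$, whereas their expression is zero.

Theorem 1 extends to unbounded parameter spaces. Suppose the assumptions hold on a compact subset $\Theta$, over which $\hat\theta_n$ is computed, and $\int_{\Theta^c}(1+\|\theta\|)\,d\Pi_n=O_P(e^{-\eta_0n})$ for some $\eta_0>0$. Then the theorem holds with $\min(\alpha,2\eta_0)$ in place of $\alpha$.

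To describe longer runs, put
$$\Psi_s(\theta)=K(\theta)+\tfrac12\{s-H(\theta)\}^+,\qquad e(s)=\min_\Theta\Psi_s\le\Psi_s(\theta_0)=s/2.$$
We say that the model is *non-degenerate* if $K$ has finitely many local minimisers, counting $\theta_0$, and each of $K$ and $H-2K$ takes distinct values at them.

**Theorem 2.** *Let Assumptions 1–4 hold and $n^{-1}\log m\to s\in[0,\infty)$.*

*(i) $\|\hat\theta_{mn}-\bar\theta_n\|\le\exp\{-ne(s)+o_P(n)\}$.*

*(ii) Suppose $\Psi_s$ has a unique minimiser $\theta_*\ne\theta_0$, and put $a=K(\theta_*)$ and $b=H(\theta_*)$. Suppose $b\ne s$. Then*
$$n^{-1}\log\|\hat\theta_{mn}-\bar\theta_n\|\to_P-e(s)>-s/2,$$
*so (3.2) fails. More precisely:*

- *(a) If $s<b$, then for every sufficiently small ball $U$ around $\theta_*$,*
$$\frac{\hat\theta_{mn}-\bar\theta_n}{\Pi_n(U)}\to_P\theta_0-\theta_*,\qquad n^{-1}\log\Pi_n(U)\to_P-a.$$
- *(b) If $s>b$ and $v^\top(\theta_*-\theta_0)\ne0$, there are data-dependent $\tau_n>0$ with*
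$$\frac{\sqrt m\,v^\top(\hat\theta_{mn}-\bar\theta_n)}{\tau_n}\Rightarrow N(0,1),\qquad n^{-1}\log\tau_n^2\to_Pb-2a>0.$$

*(iii) In a non-degenerate model the hypotheses of (ii) hold for all but finitely many $s>\alpha$.*

Thus $\alpha$ is the exact threshold in non-degenerate models. In case (a) the error is a pure bias, caused by a mode that the chain has not yet visited, and further draws do not reduce it. In case (b) normality returns with an exponentially larger variance.

We now turn to (1.2). Let $\gamma=\max_\Theta(H-2K)$.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) If $\alpha=\infty$, then $n\sigma_n^2\to_PV$, and (1.2) holds for every $m\to\infty$.*

*(ii) Suppose $\gamma>0$ is attained at a unique point $\theta_*$. Let $\beta=H(\theta_*)$ and $v^\top(\theta_*-\theta_0)\neq0$. Then $n^{-1}\log(v^\top\sigma_n^2v)\to_P\gamma$, and*
$$\frac{\sqrt m\,v^\top(\hat\theta_{mn}-\bar\theta_n)}{(v^\top\sigma_n^2v)^{1/2}}\Rightarrow\begin{cases}0,&\text{if }\limsup n^{-1}\log m<\beta,\\N(0,1),&\text{if }\liminf n^{-1}\log m>\beta.\end{cases}$$

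*Every non-degenerate model falls under (i) or (ii).*

In case (ii) and for subexponential $m$, the long-run variance overstates the actual variability by an exponential factor. The correct variance is then $V/(mn)$.

The last result concerns other samplers. The Dirichlet form of a stationary chain is the map $g\mapsto\frac12E[\{g(\theta_{2n})-g(\theta_{1n})\}^2|T_n]$.

**Theorem 4.** *Let Assumptions 1–3 hold with $\alpha=\infty$. Replace the Metropolis chain by any stationary chain that is reversible with respect to $\Pi_n$ and whose Dirichlet form is at least $c_0$ times that of the Metropolis chain, for a fixed $c_0>0$. Then $n\sigma_n^2=O_P(1)$. For every $m\to\infty$, (3.3) holds, and the bounded Lipschitz distance between $N(0,n\sigma_n^2)$ and the law of $\sqrt{mn}(\hat\theta_{mn}-\bar\theta_n)$ given the data tends to zero in probability.*

This covers independent sampling and every reversible chain whose spectral gap is bounded away from zero. It also covers any reversible sampler that is mixed, with a fixed probability, with Student $t$ Metropolis steps.

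## 4 Examples

**Example 1.** Let $x_i$ be independent $N((\cos\theta,\sin\theta)^\top,I_2)$ vectors and let $T_n$ be their mean. Take $\theta_0=0$ and a uniform prior on $\Theta=[-\pi/4,5\pi/3]$. The model is analytic and identified, with $J=\Omega=1$ and $K(\theta)=1-\cos\theta$. Let $q$ be the $N(0,\ell^2)$ density with $\ell\le2$.

Any sequence from $\theta>\pi$ to $0$ contains a step from some $y>\pi$ to some $x\le\pi$. With $t=\min(y-\pi,\pi-x)$,
$$W(x,y)\ge1+\cos t+t^2/2\ge2.$$
Sequences with small steps approach this bound. Hence $H=2$ on $[\pi,5\pi/3]$, and $H=K$ elsewhere. The secondary mode at $5\pi/3$ has height $1/2$, so $\alpha=\gamma=1$ and $\beta=2$. With $n^{-1}\log m\to s$, Theorems 1–3 give the following.

| Range | Behaviour of $\hat\theta_{mn}-\bar\theta_n$ | Limit of the statistic in (1.2) |
|---|---|---|
| $0\le s<1$ | normal, variance $V/(mn)$ | $0$ |
| $1<s<2$ | negative bias of size $e^{-n/2+o_P(n)}$ | $0$ |
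| $s>2$ | normal, variance $e^{n+o_P(n)}/m$ | $N(0,1)$ |

For $1<s<2$ the stationary chain is geometrically ergodic and $n\sigma_n^2/m\to_P0$, as CGP require, yet (1.2) fails. Their remaining assumptions also hold, provided the radius in their Assumption 3 is allowed to grow. With a fixed radius, that assumption fails in every regular model.

If the right endpoint is moved to $4\pi/3$, the secondary mode has height $3/2$ and barrier $2$, so $\alpha=\infty$. The spectral gap is still exponentially small, but now (1.2) and (3.2) hold for every $m\to\infty$.

**Example 2.** Suppose $\sqrt n\{T_n-\zeta(\theta_0)\}$ is asymptotically centred normal. As in CGP's Examples 3 and 5, use the working likelihood $N(\zeta(\theta),\Sigma(\theta)/n)$ for $T_n$. Let $\Sigma$ be continuous and positive definite. Let $\zeta$ be continuous and one-to-one, with a derivative $\dot\zeta$ of full column rank at $\theta_0$. Expanding the quadratic form verifies Assumption 2, with
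$$K(\theta)=\tfrac12\{\zeta(\theta)-\zeta(\theta_0)\}^\top\Sigma(\theta)^{-1}\{\zeta(\theta)-\zeta(\theta_0)\},\qquad J=\dot\zeta^\top\Sigma(\theta_0)^{-1}\dot\zeta.$$
Under Assumptions 1 and 4, a Student $t$ proposal therefore gives (1.2) and (3.2) for every $m\to\infty$, however many local minima $K$ has.

## 5 Conclusions

For the random-walk Metropolis estimator, joint normality in $(m,n)$ depends on whether a secondary mode has a barrier at least twice its height. If none does, no restriction on $m\to\infty$ is needed. Otherwise normality at the rate $\sqrt{mn}$ persists up to an exponential threshold, which is exact in non-degenerate models. We have not treated limit laws at the boundary growth rates, ties between modes, growing dimension, or random information matrices such as arise with unit roots.

## Appendix

### Preliminaries

**Reduction to fixed data.** Each assertion can be reduced to the statement that some function of the data and the initial value tends to zero in probability. For an $O_P$ bound, first divide by an arbitrary diverging sequence.

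Suppose such a statement failed, with probability at least $\eta$ along a subsequence. We could then select realisations at which it fails and for which:

- the supremum in Assumption 2(i) tends to zero;
- $\lim_{\delta\to0}\limsup_n\omega_n(\delta)=0$;
- $\Delta_n$ and $\sqrt n(\theta_{1n}-\theta_0)$ are bounded.

To arrange the second property, choose $\delta_k$ with $\limsup_nP(\omega_n(\delta_k)>1/k)<2^{-k-2}\eta$. Then impose $\omega_n(\delta_k)\le1/k$ for $k\le k_n$, where $k_n\to\infty$ slowly. The other hypotheses stated in probability are imposed in the same way. Along a further subsequence, $J^{-1}\Delta_n\to\mu$. It therefore suffices to treat such a deterministic sequence. From now on all randomness comes from the chain, and $n$ is large.

**Notation.** We work in the coordinate $h=\sqrt n(\theta-\theta_0)\in\Theta_n$, and identify sets and functions on $\Theta$ with their images on $\Theta_n$. Put $Q(h)=\frac12h^\top Jh$, $K_n=nK$ and $H_n=nH$.

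The posterior density of $h$ is $p_n$, with mean $\bar h_n$. We write $p_n(\phi)=\int\phi p_n$ and $\langle\phi,g\rangle=p_n(\phi g)$. The chain is $h_j$, its kernel is $P_n$, and $A_m(\phi)=m^{-1}\sum_{j\le m}\phi(h_j)$. Its Dirichlet form is
$$\mathcal E_n(g)=\tfrac12\iint\{g(x)-g(y)\}^2\kappa_n(x,y)\,dx\,dy,\qquad\kappa_n(x,y)=\min\{p_n(x),p_n(y)\}\,q(x-y).$$
The symbols $p,P,\mathcal E$ refer to the Metropolis chain with target $N(\mu,J^{-1})$.

Constants $C$ do not depend on $n$, $m$ or the function under consideration. We write $x_n\lesssim y_n$ for $x_n\le e^{o(n)}y_n$, uniformly in any free variables.

**Two standard facts.** For a reversible chain and a centred $\phi$, let $\|\phi\|_{-1}^2=\sup_g\langle\phi,g\rangle^2/\mathcal E_n(g)$. Let $S_n^2(\phi)$ be the long-run variance, written $S^2(\phi)$ for the limit chain. The spectral theorem gives, in stationarity,
$$S_n^2(\phi)=2\|\phi\|_{-1}^2-\langle\phi,\phi\rangle,\qquad\operatorname{Var}\sum_{j\le m}\phi(h_j)\le2m\|\phi\|_{-1}^2,\tag{A.1}$$
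and $S_n$ is a seminorm. See Kipnis and Varadhan (1986).

For bounded $g_n$ put $\Gamma_n=P_ng_n^2-(P_ng_n)^2$, so that $p_n(\Gamma_n)=S_n^2((I-P_n)g_n)$. The sum $\sum_{j\le m}(I-P_n)g_n(h_j)$ differs by at most $2\|g_n\|_\infty$ from the martingale $\sum_{j\le m}\{g_n(h_{j+1})-P_ng_n(h_j)\}$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with a constant limiting variance) therefore gives the following, for any initial law.

**(M)** If $\|g_n\|_\infty=o(\sqrt m)$ and $A_m(\Gamma_n)\to_P\varsigma^2$, then $\sqrt m\,A_m((I-P_n)g_n)\to_DN(0,\varsigma^2)$.

**Lemma 1.** *(a) As $\theta\to\theta_0$, $K(\theta)/Q(\theta-\theta_0)\to1$. For every $\epsilon>0$,*
$$C^{-1}e^{-(1+\epsilon)K_n}\le p_n\le Ce^{-(1-\epsilon)K_n}\quad\text{on }\Theta_n.\tag{A.2}$$
*Also $p_n\to p$ locally uniformly, $\bar h_n\to\mu$, and $\sqrt n(\hat\theta_n-\theta_0)\to\mu$.*

*(b) $H$ is continuous, $H\ge K$, and $H/K\to1$ at $\theta_0$. If $H(\theta)>K(\theta)$, then $H$ is constant near $\theta$, and $K$ has a local minimiser $\theta'\neq\theta_0$ with $H(\theta')=H(\theta)$ and $K(\theta')\le K(\theta)$.*

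*(c) Uniformly, $\log\kappa_n=-nW+o(n)$. For $t>0$ and $D=\{H\ge t\}$ or $D=\{H>t\}$,*
$$\iint_{D\times D^c}\kappa_n\lesssim e^{-nt}.\tag{A.3}$$

*Proof.* (a) Given $\eta>0$, for small $\delta$ and $\|h\|\le\delta\sqrt n$ we have
$$|l_n(\theta)-l_n(\theta_0)+Q(h)|\le\eta Q(h)+C.$$
Dividing by $n$ at fixed $\theta$ gives the first claim. Hence $K_n\ge\|h\|^2/C$ on $\Theta_n$. Outside the $\delta$-ball $K$ is bounded away from zero, so Assumption 2(i) applies there with vanishing relative error. Thus
$$|l_n(\theta)-l_n(\theta_0)+K_n|\le\epsilon K_n+C\quad\text{on }\Theta_n.$$
Moreover, $l_n(\theta)-l_n(\theta_0)\to h^\top J\mu-Q(h)$ locally uniformly. Dominated convergence and the usual argmax argument give the remaining claims.

(b) Clearly $H\ge K$. Concatenating sequences gives
$$H(x)\le\max\{W(x,y),H(y)\}.\tag{A.4}$$
Hence $H(x)-H(y)\le|K(x)-K(y)|+\frac12(x-y)^\top\Lambda(x-y)$, which proves continuity. Near $\theta_0$, small steps along the segment to $\theta_0$ show that $H(\theta)$ is at most the maximum of $K$ on that segment. Part (a) then gives $H/K\to1$.

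If $H(\theta)>K(\theta)$, then $W(\theta,y)<\min\{H(\theta),H(y)\}$ for $y$ near $\theta$. Applying (A.4) in both directions gives $H(y)=H(\theta)$. For $\theta'$, take a minimiser of $K$ on the compact set $\{H=H(\theta)\}$. This set contains a neighbourhood of $\theta'$ by what was just proved.

(c) The first claim follows from (A.2) and Assumption 3. If $x\in D$ and $y\notin D$, then $H(x)>H(y)$, so (A.4) forces $W(x,y)\ge H(x)\ge t$. The volume of $\Theta_n$ is polynomial in $n$. ∎

By Lemma 1, $\kappa_n$ is bounded below for each fixed $n$, so the chain is uniformly ergodic.

Let $B$ be the unit ball in the $h$ coordinate, and let $g_A$ be the Lebesgue average of $g$ over a set $A$. The next inequality takes the place of a spectral gap.

**Lemma 2.** *For every $\epsilon>0$ there is $C$ such that, for all square-integrable $g$,*
$$\int_{\Theta_n}(g-g_B)^2e^{-(1+\epsilon)H_n}\,dh\le C\,\mathcal E_n(g).\tag{A.5}$$
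*The same holds for the limit chain, with $\mathbb R^d$, $Q$ and $\mathcal E$ in place of $\Theta_n$, $H_n$ and $\mathcal E_n$.*

*Proof.* Suppose the sets $A_0,\dots,A_L=B$ have volume at least $|B|$, and $\kappa_n\ge\underline\kappa$ on each $A_{i-1}\times A_i$. Take independent uniform points in these sets and telescope. The Jensen and Cauchy–Schwarz inequalities give
$$\int_{A_0}(g-g_B)^2\le\frac{2L^2|A_0|}{\underline\kappa\,|B|^2}\,\mathcal E_n(g).\tag{A.6}$$

*Near $\theta_0$.* Choose $\eta>0$ with $(1+\epsilon)(1-\eta)>1+\eta$. For $\|z\|\le\delta\sqrt n$, let $A_i=(1-i/L)z+B$. Points in consecutive sets are at most $\|z\|/L+2$ apart. By (A.2) and Assumption 3, we can fix $\delta$ small and $L$ large so that
$$\underline\kappa\ge C^{-1}e^{-(1+\eta)Q(z)},\qquad H_n\ge K_n\ge(1-\eta)Q(z)-C\ \text{ on }A_0.$$
The contribution of $z+B$ to (A.5) is then at most $Ce^{-\eta'Q(z)}\mathcal E_n(g)$, for some $\eta'>0$. Summing over $z\in d^{-1/2}\mathbb Z^d$ covers $\|h\|\le\delta\sqrt n/2$. For the limit chain, the same argument covers all of $\mathbb R^d$.

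*Away from $\theta_0$.* Let $\|\theta-\theta_0\|\ge\delta/2$, so that $H(\theta)>0$. Choose a sequence $x_0=\theta,\dots,x_L=\theta_0$, and neighbourhoods $N_i$ of its points in $\Theta$, such that
$$W\le(1+\epsilon/3)H(\theta)\ \text{ on }N_{i-1}\times N_i,\qquad(1+\epsilon)H\ge(1+2\epsilon/3)H(\theta)\ \text{ on }N_0.$$
Use the images of $N_0,\dots,N_{L-1}$ in (A.6), together with $A_L=B$. By Lemma 1(c), the contribution of $N_0$ to (A.5) is at most $e^{-n\epsilon H(\theta)/3+o(n)}\mathcal E_n(g)$. Finitely many such neighbourhoods cover the region. ∎

Put $\psi_n=1_B/(|B|p_n)$. These functions are uniformly bounded, and $\langle\psi_n,g\rangle=g_B$. For a function $\phi$ define
$$\phi^\circ=\phi-p_n(\phi)\psi_n,\qquad\mathcal N_\epsilon(\phi)^2=\int\phi^2p_n^2e^{(1+\epsilon)H_n}\,dh.$$
Then $\phi^\circ$ is centred, and it equals $\phi$ if $\phi$ is centred. Since $\langle\phi^\circ,g\rangle=\langle\phi,g-g_B\rangle$, Lemma 2 and the Cauchy–Schwarz inequality give
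$$\|\phi^\circ\|_{-1}\le C\,\mathcal N_\epsilon(\phi).\tag{A.7}$$

**Lemma 3.** *For every bounded $\phi$ and measurable $G\subset\Theta_n$,*
$$E|A_m(\phi^\circ)|\le C\Big\{\frac{|\phi(h_1)|+p_n(|\phi|)}{m}+\frac{\mathcal N_\epsilon(\phi1_G)}{\sqrt m}+p_n(|\phi|1_{G^c})\Big\}.$$

*Proof.* Write $\phi^\circ=(\phi1_G)^\circ+(\phi1_{G^c})^\circ$. For the stationary chain and $k\le m$, apply (A.1) and (A.7) to the first part and the triangle inequality to the second. This gives
$$E\Big|\sum_{j\le k}\phi^\circ(h_j)\Big|\le C\sqrt m\,\mathcal N_\epsilon(\phi1_G)+2m\,p_n(|\phi|1_{G^c}).$$

Now start at $h_1$, which is bounded. Both $p_n(h_1)$ and the acceptance probability at $h_1$ are bounded away from zero. So the initial holding time has bounded mean, and it is independent of the subsequent path. The first accepted value has density proportional to $\kappa_n(h_1,\cdot)$, which after normalisation is at most $Cp_n$. The stationary bound therefore applies to the subsequent path, up to a constant factor. The holding period accounts for the first term. ∎

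### Proof of Theorem 1

Lemma 1(b) shows that $\alpha>0$.

*Step 1: a bound for centred functions.* Fix $0<s'<\alpha$ and let $G=\{2K\le s'\}$. If $\alpha=\infty$, take $s'$ so large that $G=\Theta$. By (3.1), Lemma 1(b) and compactness, $\sup_{G\setminus\{\theta_0\}}H/K<2$. Hence, for small $\epsilon$ and some $\eta_1>0$,
$$p_n^2e^{(1+\epsilon)H_n}\le Ce^{-\eta_1\|h\|^2}\quad\text{on }G.\tag{A.8}$$

Write $|\phi|_*^2=\int\phi^2e^{-\eta_1\|h\|^2}dh$. If $\phi_n$ is centred and $|\phi_n|\le M(1+\|h\|)$, Lemma 3 gives
$$E|A_m(\phi_n)|\le Cm^{-1/2}|\phi_n|_*+CM(m^{-1}+\epsilon_n),\tag{A.9}$$
where $\epsilon_n=\int_{G^c}(1+\|h\|)p_n\lesssim e^{-ns'/2}$, and $\epsilon_n=0$ if $G=\Theta$.

Fix $v\in\mathbb R^d$ and put $F_n=v^\top(h-\bar h_n)$. Applying (A.9) to $F_n$ proves the rate in part (ii), and (3.3) then follows from Lemma 1(a). We also obtain, for every $m\to\infty$,
$$A_m(\phi_n)-p_n(\phi_n)\to_P0\quad\text{for uniformly bounded }\phi_n.\tag{A.10}$$

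*Step 2: the limit chain.* After decreasing $\eta_1$ if necessary, Lemma 2 gives $S(\phi)\le C|\phi|_*$ for $p$-centred $\phi$. With $F=v^\top(h-\mu)$, translation invariance gives $v^\top Vv=S^2(F)<\infty$.

The limit chain is irreducible and aperiodic, so $P^k\phi\to0$ in $L^2(p)$ for centred $\phi$. By the spectral formula, $S(F)=0$ would require $PF=-F$, which is therefore impossible for $v\ne0$. Hence $V$ is positive definite.

Let $F^M$ be $F$ truncated at $\pm M$. It is $p$-centred by symmetry. Put
$$g=\sum_{j<k}P^jF^M,\qquad r=F-(I-P)g=F-F^M+P^kF^M.$$
As $k\to\infty$, $P^kF^M\to0$ boundedly and locally in measure. So $|r|_*$ can be made arbitrarily small by choosing first $M$ and then $k$. With $\Gamma=Pg^2-(Pg)^2$, we have
$$|p(\Gamma)^{1/2}-S(F)|\le S(r)\le C|r|_*.\tag{A.11}$$

*Step 3: the joint limit.* Keep this bounded $g$ fixed. Put $r_n=F_n-(I-P_n)g$ and $\Gamma_n=P_ng^2-(P_ng)^2$. By dominated convergence, $r_n\to r$ and $\Gamma_n\to\Gamma$ pointwise. Also $r_n$ is $p_n$-centred and grows at most linearly, uniformly in $n$.

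Under the hypothesis of (i) we can choose $s'$ so that $\sqrt m\,\epsilon_n\to0$. Then (A.9) gives
$$\limsup_n\sqrt m\,E|A_m(r_n)|\le C|r|_*.$$
By (A.10), $A_m(\Gamma_n)\to_Pp(\Gamma)$. So (M) gives $\sqrt m\,A_m((I-P_n)g)\to_DN(0,p(\Gamma))$. Letting $|r|_*\to0$ and using (A.11), we obtain $\sqrt m\,A_m(F_n)\to_DN(0,v^\top Vv)$. The Cramér–Wold device proves (3.2).

*Step 4: second order.* Let $\tilde p_n$ be the posterior density of $t=\sqrt n(\theta-\hat\theta_n)$. Then
$$n(\bar\theta_n-\hat\theta_n)=\tfrac12\sqrt n\int t\,\{\tilde p_n(t)-\tilde p_n(-t)\}\,dt.$$
The gradient of $l_n$ vanishes at $\hat\theta_n$, and the quadratic terms cancel. Taylor's theorem therefore gives
$$\tfrac12\sqrt n\,\{\log\tilde p_n(t)-\log\tilde p_n(-t)\}\to t^\top\nabla\log\pi(\theta_0)+\tfrac16\mathcal L[t,t,t].$$
On $\|t\|\le\delta\sqrt n$ the left side is bounded in absolute value by $C(1+\|t\|^3)$. The rest of the integral is exponentially small. By (A.2) and dominated convergence, for $t\sim N(0,J^{-1})$,
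$$n(\bar\theta_n-\hat\theta_n)\to E\big[t\{t^\top\nabla\log\pi(\theta_0)+\tfrac16\mathcal L[t,t,t]\}\big]=b_0.$$
Now (3.4) follows from (i) when $\lambda<\infty$, and from (ii) when $\lambda=\infty$.

For the extension to unbounded spaces, observe that Lemma 2 uses only transitions within $\Theta$. Lemma 3 needs $\phi$ to be bounded only on $G\subset\Theta_n$ and integrable elsewhere. The region outside $\Theta$ thus merely adds a term $\lesssim e^{-\eta_0n}$ to $\epsilon_n$, and a negligible term in Step 4. ∎

### Proof of Theorem 2

From now on $\phi_n=v^\top(\theta-\bar\theta_n)$, which is centred and uniformly bounded. We first isolate the contribution of one secondary mode.

**Lemma 4.** *Let $\theta_*$ be a strict local minimiser of $K$ with $a=K(\theta_*)<b=H(\theta_*)$. Let $U$ be a relatively open ball around $\theta_*$, on whose closure $H=b$ and $K$ is minimised only at $\theta_*$. Then*
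$$\Pi_n(U)=e^{-na+o(n)},\qquad p_n(\phi_n1_U)=\Pi_n(U)\{v^\top(\theta_*-\theta_0)+o(1)\}.\tag{A.12}$$
*Suppose $v^\top(\theta_*-\theta_0)\ne0$, and put $\chi_n=(\phi_n1_U)^\circ$ and $t_n=\|\chi_n\|_{-1}$. Then $t_n^2=e^{n(b-2a)+o(n)}$ and $S_n^2(\chi_n)/t_n^2\to2$. If also $\liminf n^{-1}\log m>b$, then $\sqrt m\,A_m(\chi_n)/t_n\to_DN(0,2)$.*

*Proof.* Formula (A.12) follows from (A.2), since the posterior conditioned on $U$ concentrates at $\theta_*$.

*The variance.* Inequality (A.7) gives $t_n^2\lesssim e^{n(b-2a)}$. For the converse, test against $1_D$ with $D=\{H\ge b\}$. This set contains $U$ and is disjoint from $B$, so $\langle\chi_n,1_D\rangle=p_n(\phi_n1_U)$. By (A.3), $\mathcal E_n(1_D)\lesssim e^{-nb}$. This proves the formula for $t_n$.

The function $\chi_n$ vanishes outside $U\cup B$, and
$$p_n\chi_n^2/t_n^2\lesssim e^{-n(b-a)}.\tag{A.13}$$
Hence $S_n^2(\chi_n)/t_n^2\to2$ by (A.1).

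*A pointwise energy bound.* By uniform ergodicity there is a bounded $u=u_n$ with $(I-P_n)u=\chi_n/t_n$ everywhere and $u_B=0$. It satisfies $\mathcal E_n(u)=1$. Put
$$\xi_n(x)=\int\{u(x)-u(y)\}^2\kappa_n(x,y)\,dy,\qquad\text{so that}\quad\int\xi_n=2.$$
The equation for $u$ reads $\int\{u(x)-u(y)\}\kappa_n(x,y)\,dy=p_n(x)\chi_n(x)/t_n$. Therefore
$$\xi_n(x)=\min_{z\in\mathbb R}\int\{z-u(y)\}^2\kappa_n(x,y)\,dy+\frac{p_n(x)^2\chi_n(x)^2}{t_n^2\int\kappa_n(x,y)\,dy}.$$
By Lemma 1(c), $p_n(x)\lesssim\int\kappa_n(x,y)\,dy$. So the second term is $\lesssim1$ by (A.13).

For the first term, let $A=\{x'\in\Theta_n:\|x'-x\|\le\delta\sqrt n\}$. By Assumption 1, $|A|\ge1$ uniformly in $x$. Given $\epsilon>0$ and small $\delta$, Lemma 1(c) gives $\kappa_n(x,y)\le e^{\epsilon n}\kappa_n(x',y)$ for all $x'\in A$ and all $y$. Take $z=u(x')$ and average over $x'\in A$. This bounds the first term by $2e^{\epsilon n}$. Thus
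$$\sup_x\xi_n(x)\lesssim1.\tag{A.14}$$

*A bound on $u$.* With the same set $A$,
$$\{u(x)-u_A\}^2\le\frac{\xi_n(x)}{\inf_A\kappa_n(x,\cdot)},\qquad u_A^2\le C\sup_Ae^{(1+\epsilon)H_n},$$
where the second inequality comes from Lemma 2. Since $\epsilon$ and $\delta$ are arbitrarily small and $K\le H$, we get $u^2\lesssim e^{H_n}$. In particular $u^2\lesssim e^{nb}$ on $U\cup B$.

Outside $U\cup B$ we have $u=P_nu$, and the chain reaches $U\cup B$ almost surely. Optional stopping extends the bound to all of $\Theta_n$:
$$\|u\|_\infty^2\lesssim e^{nb}.\tag{A.15}$$

*The conditional variances.* Choose $b<s'<\liminf n^{-1}\log m$ and let $G=\{H\le s'\}$. Since $\chi_n=0$ on $G^c$,
$$0=\langle(I-P_n)u,u1_{G^c}\rangle=\tfrac12\iint_{G^c\times G^c}\{u(x)-u(y)\}^2\kappa_n+\iint_{G^c\times G}u(x)\{u(x)-u(y)\}\kappa_n.$$
Together with (A.3) and (A.15), this gives
$$\int_{G^c}\xi_n\le8\|u\|_\infty^2\iint_{G^c\times G}\kappa_n\lesssim e^{n(b-s')}.$$

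Let $\Gamma_n=P_nu^2-(P_nu)^2$. Then $0\le\Gamma_np_n\le\xi_n$, and $p_n(\Gamma_n)=S_n^2(\chi_n)/t_n^2\to2$. The bounds above yield
$$\Gamma_n(h_1)\lesssim1,\qquad\mathcal N_\epsilon(\Gamma_n1_G)^2\lesssim e^{n(1+\epsilon)s'},\qquad p_n(\Gamma_n1_{G^c})\to0.$$
For small $\epsilon$, Lemma 3 now gives $A_m(\Gamma_n^\circ)\to_P0$. By (A.10),
$$A_m(\Gamma_n)=A_m(\Gamma_n^\circ)+p_n(\Gamma_n)A_m(\psi_n)\to_P2.$$
Finally, $\|u\|_\infty=o(\sqrt m)$ by (A.15), so (M) completes the proof. ∎

We now prove the theorem. For a closed set $Y\subset\Theta$ containing $\theta_0$, apply Lemma 3 with $G=\{H\le s\}$ and let $\epsilon\to0$. On $G$ the resulting exponent is $(s+2K-H)/2$, and off $G$ it is $K$. In both cases it equals $\Psi_s$. Hence
$$E|A_m((\phi_n1_Y)^\circ)|\lesssim\exp\Big(-n\min_Y\Psi_s\Big).\tag{A.16}$$
Taking $Y=\Theta$ proves (i).

For (ii), uniqueness gives $e(s)<\Psi_s(\theta_0)=s/2$. Since $\Psi_s=\max\{K,(s+2K-H)/2\}$, this means $2a<\min(s,b)$. So $H$ is constant near $\theta_*$, the point $\theta_*$ is a strict local minimiser of $K$, and Lemma 4 applies. Write
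$$\phi_n=(\phi_n1_U)^\circ+(\phi_n1_{U^c})^\circ.$$
By (A.16), the average of the second term is $O_P(e^{-n(e(s)+\eta)})$ for some $\eta>0$.

In case (a), $e(s)=a$. Let $D=\{H\ge b\}$. By (A.3) and the domination used in Lemma 3, the probability of visiting $D$ within $m$ steps is at most
$$C\Big\{p_n(D)+m\iint_{D\times D^c}\kappa_n\Big\}\to0.$$
If there is no visit, then $A_m((\phi_n1_U)^\circ)=-p_n(\phi_n1_U)A_m(\psi_n)$. Now (A.10) and (A.12), applied to each coordinate, prove (a).

In case (b), $e(s)=(s+2a-b)/2$, and Lemma 4 gives the result with $\tau_n=\sqrt2\,t_n$. In both cases the logarithmic limit follows from these conclusions and part (i).

For (iii), let $s>\alpha$. By Lemma 1(b), there is a local minimiser $\theta'\ne\theta_0$ with $2K(\theta')<s$ and $H(\theta')\ge2K(\theta')$. The last inequality is strict by non-degeneracy, because $H-2K=0$ at $\theta_0$. Hence $e(s)<s/2$.

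Every minimiser of $\Psi_s$ then has $H>2K$, so it is a local minimiser of $K$ other than $\theta_0$. By non-degeneracy, two such points $x$ and $y$ can tie only if $s=2K(x)+H(y)-2K(y)$, or the same with $x$ and $y$ exchanged. These values, together with the barriers of the local minimisers, form a finite set. ∎

### Proof of Theorem 3

(i) Here $G=\Theta$ in (A.8). In Step 3 of the proof of Theorem 1, (A.1) and (A.7) therefore give
$$|S_n(F_n)-p_n(\Gamma_n)^{1/2}|\le S_n(r_n)\le C|r_n|_*.$$
Let $n\to\infty$ and then $|r|_*\to0$. By (A.11), $n\,v^\top\sigma_n^2v=S_n^2(F_n)\to v^\top Vv$. Now (1.2) follows from (3.2).

(ii) By Lemma 1(b), $\theta_*$ satisfies the hypotheses of Lemma 4, with $b=\beta$ and $b-2a=\gamma$. By uniqueness and (A.7), for small $\epsilon$,
$$\|(\phi_n1_{U^c})^\circ\|_{-1}\le C\,\mathcal N_\epsilon(\phi_n1_{U^c})=o(t_n).$$
Hence $v^\top\sigma_n^2v=S_n^2(\phi_n)\sim2t_n^2$, which gives the exponent $\gamma$. Lemma 3 with $G=\Theta$ gives $\sqrt m\,A_m((\phi_n1_{U^c})^\circ)=o_P(t_n)$. The normal limit now follows from Lemma 4.

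For the other case, pass to a subsequence along which $n^{-1}\log m\to s<\beta$. We have
$$\Psi_s\ge\tfrac12(s+2K-H)\ge\tfrac12(s-\gamma).$$
The second inequality is strict except at $\theta_*$, and the first is strict at $\theta_*$. Thus $e(s)>(s-\gamma)/2$, and Theorem 2(i) shows that the standardised error tends to zero.

Finally, suppose the model is non-degenerate and $\alpha<\infty$. The argument for Theorem 2(iii) shows that $\gamma>0$. Every maximiser of $H-2K$ is then a local minimiser of $K$, so the maximiser is unique. ∎

### Proof of Theorem 4

Let $P_n$, $\mathcal E_n$, $S_n$ and $\|\cdot\|_{-1}$ now refer to the new chain. Lemma 2 remains true by the assumed domination, and (A.8) holds with $G=\Theta$. So $\|\phi\|_{-1}\le C|\phi|_*$ for centred $\phi$. By (A.1), this gives $n\sigma_n^2=O(1)$, (3.3) and (A.10).

For fixed $n$, Lemma 2 implies a positive spectral gap. Hence there is a square-integrable $u$ with $(I-P_n)u=F_n$ and $u_B=0$. It satisfies $\mathcal E_n(u)=\|F_n\|_{-1}^2\le C$.

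Let $u^M$ be $u$ truncated at $\pm M$. Both $u^M$ and $u-u^M$ are non-decreasing functions of $u$, so the bilinear form satisfies $\mathcal E_n(u^M,u-u^M)\ge0$. By Lemma 2, (A.8) and the Cauchy–Schwarz inequality,
$$\|F_n-(I-P_n)u^M\|_{-1}^2=\mathcal E_n(u-u^M)\le\langle F_n,u-u^M\rangle\le C\,\big|F_n1_{\{|u|>M\}}\big|_*.$$
Lemma 2 also shows that, within any fixed ball, the set $\{|u|>M\}$ has volume $O(M^{-2})$, uniformly in $n$. The right side therefore tends to zero as $M\to\infty$, uniformly in $n$.

By (A.1), replacing $F_n$ by $(I-P_n)u^M$ changes both $\sqrt m\,A_m(F_n)$, in $L^2$, and $S_n(F_n)$ by an arbitrarily small amount. For fixed $M$, (A.10) and (M) apply to $u^M$ along any subsequence on which $p_n(\Gamma_n)$ converges. It follows that, along every subsequence on which $n\sigma_n^2$ converges, $\sqrt{mn}(\hat\theta_{mn}-\bar\theta_n)$ converges to the centred normal law with the limiting covariance. This proves the theorem. ∎

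## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024), 'Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles', *Annals of Applied Probability* 34, 4022–4071.

Belloni, A. and Chernozhukov, V. (2009), 'On the computational complexity of MCMC-based estimators in large samples', *Annals of Statistics* 37, 2011–2055.

Cheng, T., Gao, J. and Phillips, P. C. B. (2016), 'A frequency approach to Bayesian asymptotics', Working Paper 05/16, Monash University. A later version appeared in the *Journal of Econometrics* (2018); our comments refer to the working paper.

Chernozhukov, V. and Hong, H. (2003), 'An MCMC approach to classical estimation', *Journal of Econometrics* 115, 293–346.

Diaconis, P. and Stroock, D. (1991), 'Geometric bounds for eigenvalues of Markov chains', *Annals of Applied Probability* 1, 36–61.

Dupuis, P. and Wu, G.-J. (2022), 'Large deviation properties of the empirical measure of a metastable small noise diffusion', *Journal of Theoretical Probability* 35, 1049–1136.

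Frazier, D. T., Martin, G. M., Robert, C. P. and Rousseau, J. (2018), 'Asymptotic properties of approximate Bayesian computation', *Biometrika* 105, 593–607.

Guan, Y. and Krone, S. M. (2007), 'Small-world MCMC and convergence to multi-modal distributions: from slow mixing to fast mixing', *Annals of Applied Probability* 17, 284–304.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press, New York.

Holley, R. and Stroock, D. (1988), 'Simulated annealing via Sobolev inequalities', *Communications in Mathematical Physics* 115, 553–569.

Johnson, R. A. (1970), 'Asymptotic expansions associated with posterior distributions', *Annals of Mathematical Statistics* 41, 851–864.

Kamatani, K. (2014), 'Local consistency of Markov chain Monte Carlo methods', *Annals of the Institute of Statistical Mathematics* 66, 63–74.

Kipnis, C. and Varadhan, S. R. S. (1986), 'Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions', *Communications in Mathematical Physics* 104, 1–19.

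Li, W. and Fearnhead, P. (2018), 'On the asymptotic efficiency of approximate Bayesian computation estimators', *Biometrika* 105, 285–299.

Schmon, S. M. and Gagnon, P. (2022), 'Optimal scaling of random walk Metropolis algorithms using Bayesian large-sample asymptotics', *Statistics and Computing* 32, article 28.

Tang, R. and Yang, Y. (2024), 'On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling', *Journal of Machine Learning Research* 25.
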